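# The Minimax Training Time of Federated Learning with Heterogeneous Data and Hardware

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) copes with slow links and slow devices through compression, client selection, local training and asynchrony. We determine how fast training can be when these techniques, and any others, are allowed together. The objective is smooth and non-convex. Each client has its own computation speed, uplink and downlink. The data are described by the gradient noise $\sigma$, the gradient dissimilarity $\zeta$ and the Hessian dissimilarity $\delta$. For every hardware profile, we give a formula for the least wall-clock time needed to find a stationary point, up to logarithmic factors in time and accuracy.

The lower bound holds for all randomized algorithms that exchange bits. It makes no span assumption and does not restrict the compressors. The upper bound is attained by a new method, FedDyadic, in which a group of fast clients performs one shared local training run while the other clients correct it at dyadic time scales. For identical devices and $\delta$ at most the smoothness constant, the optimal communication time depends on neither the smoothness constant nor the noise.

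## 1 Introduction

We consider the federated optimization problem

$$\min_{x\in\mathbb R^d}\Big[f(x)=\sum_{i=1}^n w_if_i(x)\Big],\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}[f_i(x,\xi)],\tag{1}$$

where client $i$ samples from $\mathcal D_i$ and communicates only with a central server. The goal is a point with small gradient.

The thesis of Horváth [1] studies three obstacles to solving (1): costly communication, unequal devices and unequal data. It develops compression, client sampling and local training against them. Its closing chapter asks for client selection that accounts for speed and bandwidth, and for a theory of asynchronous updates. These are parts of one question:

> *Given the devices and the heterogeneity of their data, how long must training take, and which method achieves that time?*

The obstacles interact. Dropping a slow client biases the gradient. Compression turns disagreement between clients into variance. Local training helps only if the clients who compute quickly can also share their results. We answer the question with all these effects present.

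## 2 Related work

### 2.1 Compression and local training

Let $L$ be the smoothness constant, $\Delta$ the initial suboptimality and $\varepsilon$ the target gradient norm. With exact gradients and a free downlink, MARINA [2] with permutation compressors [3] uploads about $d(L/n+\delta/\sqrt n)\Delta/\varepsilon^2$ coordinates per client. Local methods exploit Hessian similarity [4] and can use about $\delta\Delta/\varepsilon^2$ uncompressed rounds [5, 6]. The downlink can also be compressed under a different structural assumption [7, 8].

### 2.2 Time complexity

With free communication, the optimal time is known for identical data and for arbitrarily different data [9, 10]. Limits on what similarity can offer to asynchronous methods appear in [11].

Shadowheart SGD [12] allows unequal devices and links, but assumes identical data. The closest lower bounds are Tyurin's [13, 14], which concern zero-respecting algorithms with sparsified messages. Lower bounds on bits for arbitrary protocols are known for convex problems [15, 16]. We know of no matching bounds that combine unequal links with bounded data heterogeneity, even for a restricted class of algorithms.

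### 2.3 Techniques

Our method builds on recursive gradient estimation [17] and its tree-structured form [18]. It also uses quantization with side information [19, 20] and randomly shifted rounding, as in replicable algorithms [21].

Our hard function is a chain in the sense of [22, 23]. As in [13], a client must know its current position in the chain to see the next link. Long chains are already known to fit in few dimensions [24, 25]. Our estimation lemma follows [26, 27], with the log-Sobolev inequality [28] used as in [29].

## 3 Contributions

### 3.1 The optimal training time

Theorem 5.1 characterizes the minimax time for arbitrary client speeds, uplinks, downlinks and weights. It covers $\delta\ll L$, where local training matters, through $\delta=\infty$, where only $f$ is smooth.

### 3.2 New algorithm: FedDyadic

Several clients with different data can follow exactly the same local trajectory while exchanging only $\tilde O(d)$ bits per $L/\delta$ steps, plus a few words per step. They can then pool their uplinks. This removes the term $dL/n$ from the rate of [3], and removes $L$ from the downlink cost too.

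### 3.3 A lower bound for all algorithms

We construct one chain with links at every dyadic length scale. Heterogeneity and noise can be placed at any chosen scale, and distributed among the clients according to their hardware. The resulting bound applies to Top-$k$, low-rank compression, error feedback and every other scheme.

## 4 Notation and assumptions

We take $n\ge2$ and weights $0<w_i\le1/2$ that sum to one, and write $w(O)=\sum_{i\in O}w_i$. The letters $c,C$ denote positive absolute constants.

**Assumption 4.1 (Smoothness).** The function $f$ is $L$-smooth and $f(0)-\inf f\le\Delta$.

**Assumption 4.2 (Noise and gradient similarity).** For all $i$ and $x$, the vector $\nabla f_i(x,\xi)$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$. Moreover, $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$.

**Assumption 4.3 (Hessian similarity).** For all $i$ and $\xi$, the map $x\mapsto\nabla f_i(x,\xi)-\nabla f(x)$ is $\delta$-Lipschitz, where $\delta\in(0,\infty]$.

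Assumption 4.3 is the sample-wise condition of [4]. It holds with $\delta=2L$ when all sample losses are $L$-smooth. For $\delta=\infty$ it is empty, which gives the setting of [1, Chapter 2].

**Definition 4.4 (Algorithms).** Client $i$ has a computation time $h_i>0$ and per-bit times $\tau_i^\uparrow,\tau_i^\downarrow\in(0,h_i]$.

- At times $0,h_i,2h_i,\dots$, it chooses a point $x$ and asks for a fresh sample or an earlier one. After time $h_i$ it receives $\nabla f_i(x,\xi)$. It does not see $\xi$ itself.
- Its uplink carries one bit in each slot of length $\tau_i^\uparrow$, and its downlink carries one bit in each slot of length $\tau_i^\downarrow$. A bit is chosen at the start of its slot and arrives at the end.
- Every query and bit is an arbitrary measurable function of what the acting node has received and of shared randomness. All other computation is free, and all parameters are known.

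Let $\mathrm{Time}(\varepsilon)$ be the infimum of the times in which some algorithm, on every problem satisfying the assumptions, has the server output $\hat x$ with $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $2/3$.

## 5 Main result

### 5.1 The length of one round

Fix $\varepsilon>0$ and let $z_{\max}=\max\{\sigma,\zeta\}$. For a *scale* $z\in[\varepsilon,z_{\max}]$, put $\sigma_z=\min\{\sigma,z\}$ and $\zeta_z=\min\{\zeta,z\}$. The clients able to take part in a round of length $t$ are

$$S(t)=\{i:\ h_i\le t,\ d\tau_i^\downarrow\le t\}.$$

Client $i$ contributes the variance

$$v_i=\begin{cases}\sigma_z^2h_i/t,& d\tau_i^\uparrow\le t,\\[2pt] \dfrac{d\tau_i^\uparrow}{t}\big(\zeta_z^2+\sigma_z^2h_i/t\big),& d\tau_i^\uparrow>t.\end{cases}$$

The best balance between selection bias and variance is

$$R(z,t)=\min_\lambda\Big\{\zeta_z^2\|\lambda-w\|_1^2+\sum_{i\in S(t)}\lambda_i^2v_i\Big\},\tag{2}$$

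where $\lambda$ ranges over probability vectors supported on $S(t)$. We set $R=\infty$ if $S(t)$ is empty. The function $R(z,\cdot)$ is non-increasing and right-continuous. Let $t^\star(z)$ be the least $t$ with $R(z,t)\le\varepsilon^2$.

### 5.2 The training time

Define

$$T=\frac{L\Delta}{\varepsilon^2},\qquad K(z)=\min\Big\{T,\frac{\delta\Delta}{\varepsilon z}\Big\},\qquad \tau(G)=\max\Big\{\max_{i\in G}\tau_i^\downarrow,\ \Big(\sum_{i\in G}1/\tau_i^\uparrow\Big)^{-1}\Big\},$$

and let $\mathcal T^\star=\mathcal T_{\rm agg}+\mathcal T_{\rm loc}$, where

$$\mathcal T_{\rm agg}=\sup_{\varepsilon\le z\le z_{\max}}K(z)\,t^\star(z),\qquad \mathcal T_{\rm loc}=\min_{\emptyset\ne G\subseteq[n]}\max\Big\{T\max_{i\in G}h_i,\ K(\varepsilon)\,d\,\tau(G)\Big\}.\tag{3}$$

Finally, let

$$\Lambda=\log\Big(e+ndT\cdot\frac{z_{\max}}{\varepsilon}\cdot\frac{\max_ih_i}{\min_ih_i}\Big).$$

**Theorem 5.1 (Main).** *Suppose that $\zeta\ge4\varepsilon$, $K(z_{\max})\ge C\Lambda$ and $d\ge C\Lambda^2$. Then, for every hardware profile,*

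$$\text{(i)}\quad \mathrm{Time}(C\Lambda^{3/2}\varepsilon)\le C\Lambda^4\,\mathcal T^\star,\qquad\qquad\text{(ii)}\quad \mathrm{Time}(c\varepsilon)\ge c\Lambda^{-2}\,\mathcal T^\star.$$

**Interpretation.** The first two hypotheses ask that $\varepsilon$ be small, and the third that the dimension be at least polylogarithmic.

Training may require a path of length $\Delta/\varepsilon$. Over a distance $z/\delta$, the disagreement between a client and the average changes by at most $z$. Scale $z$ therefore needs $K(z)$ rounds, each of length $t^\star(z)$, and the slowest scale gives $\mathcal T_{\rm agg}$.

In addition, some group $G$ must take $T$ sequential steps and exchange a model with the server $K(\varepsilon)$ times. This gives $\mathcal T_{\rm loc}$. The theorem says that both costs are unavoidable and that there are no others.

### 5.3 Special cases

**Corollary 5.2 (Identical devices).** *Suppose that the hardware is identical, $w_i=1/n$ and $\delta\le L$. Then*

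$$\mathcal T^\star\asymp h\Big(\frac{L\Delta}{\varepsilon^2}+\frac{\delta\Delta\sigma}{n\varepsilon^3}\Big)+\frac{\delta\Delta}{\varepsilon^2}\,d\Big(\tau^\downarrow+\tau^\uparrow\min\Big\{\frac1{\sqrt n},\frac{\zeta}{n\varepsilon}\Big\}\Big).$$

*Proof.* By symmetry and convexity, $\lambda=w$ is optimal in (2). Solving for $t$ gives

$$t^\star(z)\asymp h+d\tau^\downarrow+\frac{\sigma_z^2h}{n\varepsilon^2}+\frac{\sigma_z}{\varepsilon}\sqrt{\frac{d\tau^\uparrow h}{n}}+d\tau^\uparrow\min\Big\{1,\frac{\zeta_z^2}{n\varepsilon^2}\Big\}.\tag{4}$$

Multiply by $K(z)=\delta\Delta/(\varepsilon z)$ and maximize each term over $z$. The square-root term is absorbed because $\sqrt{d\tau^\uparrow h/n}\le h+d\tau^\uparrow/n$. In $\mathcal T_{\rm loc}$, the choice $G=[n]$ is optimal. ∎

For identical devices and $\delta=\infty$, we get instead $\mathcal T^\star\asymp T\,t^\star(z_{\max})$, with $t^\star$ as in (4). A synchronous minibatch method with unbiased sparsification attains this. So, in the setting of [1, Chapter 2], biased compression, error feedback and local steps can improve the worst case by logarithmic factors at most.

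**Corollary 5.3 (Stragglers).** *Suppose that $\sigma=0$, $\delta\le L$ and $\tau_i^\uparrow=\tau_i^\downarrow=\tau_i$. Let $\rho(q)$ be the least $t$ for which the clients with $\max\{h_i,d\tau_i\}>t$ have total weight at most $q$. Then*

$$\mathcal T^\star\asymp\frac{\Delta}{\varepsilon^2}\Big(\min_i\{Lh_i+\delta d\tau_i\}+\delta\sup_{\varepsilon/(2\zeta)\le q\le1/2}q\,\rho(q)\Big).$$

*Proof.* Here $v_i=0$ on $S(t)$, and the least value of $\|\lambda-w\|_1$ is $2(1-w(S(t)))$. Hence $t^\star(z)=\rho(\varepsilon/(2z))$. A singleton $G$ is optimal. ∎

Thus $L$ is paid by one client only. By Markov's inequality, the supremum is at most the weighted mean of the response times $\max\{h_i,d\tau_i\}$.

## 6 The FedDyadic algorithm

A *word* consists of $O(\Lambda)$ bits. In both lemmas below, the target $\mu$ has norm at most $e^{O(\Lambda)}\varepsilon$, and the conclusion holds with probability at least $1-e^{-3\Lambda}$.

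### 6.1 Aggregation

**Lemma 6.1.** *Let $z\in[\varepsilon,z_{\max}]$. Suppose that, after receiving $O(d)$ words from the server, client $i$ can draw independent vectors with mean $\mu_i$ and variance at most $4\sigma_z^2$, using at most two queries per vector. Let $\mu=\sum_iw_i\mu_i$ and suppose that $\|\mu_i-\mu\|\le2\zeta_z$. Then, in time $O(\Lambda^3t^\star(z))$, the server can compute $\hat\mu$ with $\|\hat\mu-\mu\|\le C\varepsilon$.*

### 6.2 Agreement

If one client trains locally, its own uplink must carry the result. If many do, their trajectories can separate exponentially fast. The next lemma keeps them together, at a price proportional to their disagreement.

**Lemma 6.2.** *Suppose that each $i\in G$ holds $y_i$ with $\|y_i-\mu\|\le z\le\varepsilon$. Then, in time*

$$O(\Lambda^2)\Big(\max_{i\in G}h_i+\frac z\varepsilon\,d\,\tau(G)\Big),$$

*all members of $G$ can compute the same vector $\hat\mu$, with $\|\hat\mu-\mu\|\le C\sqrt\Lambda\,\varepsilon$.*

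### 6.3 The method

Let $G$ attain $\mathcal T_{\rm loc}$. Put $z_j=2^j\delta\varepsilon/L$, and let $J\ge0$ be the least integer with $z_J\ge z_{\max}$. Whenever $k$ is a positive multiple of $2^j$, the method launches a *level-$j$ job*.

- For $j<J$, the job estimates the increment $\nabla f(x^k)-\nabla f(x^{k-2^j})$, using the same sample at both points. If $z_j<\varepsilon$, the group uses Lemma 6.2. Otherwise the server uses Lemma 6.1 at scale $z_j$.
- For $j=J$, the server estimates $\nabla f(x^k)$ by Lemma 6.1 at scale $z_{\max}$.

For a server job, the members of $G$ jointly upload the points, and the server returns the estimate to them. The levels take turns on every processor and link.

**Algorithm 1 (FedDyadic).** Let $\bar\varepsilon=C\Lambda^{3/2}\varepsilon$ and $t_{\rm step}=C\Lambda^4\mathcal T^\star/T$. Set $x^0=0$ and complete a level-$J$ job at $x^0$. For $k=0,1,\dots$, every member of $G$ does the following.

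1. Launch the jobs due at $k$, and wait for time $t_{\rm step}$.
2. Set $k_0=k$ and $k_j=2^j\max\{0,\lfloor k/2^j\rfloor-1\}$ for $1\le j\le J$.
3. Let $g^k$ be the estimate of $\nabla f(x^{k_J})$ plus, for each $j<J$, the estimates of the level-$j$ increments that tile $[k_{j+1},k_j]$.
4. If $\|g^k\|\le2\bar\varepsilon$, upload $x^k$ and stop. Otherwise set $x^{k+1}=x^k-\frac{\varepsilon}{2L}\,g^k/\|g^k\|$.

Step 2 gives each level-$j$ job $2^j$ steps to finish. Slow clients therefore contribute at coarse levels without delaying the fine ones. Appendix A proves both lemmas and Theorem 5.1(i).

## 7 The lower bound

The hard function depends on *keys* $u_1,\dots,u_N\in\mathbb R^m$ and *pulls* $p_1,\dots,p_N\in\mathbb R^m$. Key $j$ is compared with a rescaled block $y_j(x)$ of the coordinates of $x$. We say that $x$ *hits* key $j$ if $\|y_j(x)-u_j\|\le1/4$. The pull $p_j$ is the direction in which the function attracts that block.

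**Lemma 7.1 (Dyadic chain).** *There is an absolute constant $C_0$ with the following property. For all $m,M\ge1$, there is a smooth function $F(x;u,p)$ on $\mathbb R^{3(M+1)m}$, affine in $p$, with $N=5\cdot2^M-3$ keys. For each $\ell\le M$, the key sequence contains $2^{M-\ell}$ disjoint runs of length $5\cdot2^\ell-3$, called level-$\ell$ segments. Call the last two keys of a segment its $\mathsf a$-key and its $\mathsf b$-key. Then:*

*(a) The value and gradient at $x$ are determined by $x$, $p_1$ and the triples $(j,u_j,p_{j+1})$ of the keys hit by $x$, where $p_{N+1}=0$.*

*(b) Suppose that $\|u_j\|\le2$ and $\|p_j-u_j\|\le1/32$ for all $j$. Then $F$ is $C_0$-smooth, $F(0)-\inf F\le C_0(M+1)2^M$, and every point with $\|\nabla F\|\le1/64$ hits key $N$.*

*(c) Change the pulls of the $\mathsf a$- and $\mathsf b$-keys of the level-$\ell$ segments by vectors of norm at most $\alpha$. The change in $F$ has gradient norm at most $C_0\alpha$ and Hessian norm at most $C_0\alpha2^{-\ell}$.*

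Part (c) lets clients disagree strongly about the gradient while nearly agreeing about the Hessian. The next lemma shows that keys are hard to find from weak signals.

**Lemma 7.2 (Estimation).** *Let $u\sim\mathcal N(0,I_m/m)$. Player $i$ sees $X_i=\sqrt{s_im}\,u+Z_i$, with independent $Z_i\sim\mathcal N(0,I_m)$. The players broadcast bits interactively in a fixed order, and player $i$ sends $B_i$ bits. Each player then lists at most $Q$ points. Suppose that*

$$\max_is_i\le10^{-3},\qquad \sum_is_i\min\{2B_i,m\}\le\frac m{100},\qquad m\ge C\log(2nQ).$$

*Then the probability that some listed point is within $1/4$ of $u$ is at most $1/20$.*

Appendices B and C prove these lemmas, and Appendix D proves Theorem 5.1(ii).

## 8 Concluding remarks

### 8.1 Summary

Formula (3) gives the cost of non-convex FL with unequal data and devices. Problem (2) says which clients to use and how to weight them. It must be solved at each scale separately, since a client too slow for one scale may be needed at another.

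### 8.2 Future research work

- The two bounds differ by logarithmic factors in accuracy as well as time. This matters near values of $\varepsilon$ at which a very slow client becomes indispensable.
- Speeds are fixed and known, and the members of $G$ keep state. Changing availability is not covered.
- The theorem excludes $\zeta<4\varepsilon$, where one client's data nearly suffice.
- Lemma 6.2 uses Hessian similarity of the individual samples. If it holds only for the $f_i$, with $\delta\ll L$ and $\sigma>0$, we do not know the optimal time.

## References

[1] S. Horváth. Better methods and theory for federated learning: Compression, client selection and heterogeneity. PhD thesis, arXiv:2207.00392, 2022.

[2] E. Gorbunov, K. Burlachenko, Z. Li, P. Richtárik. MARINA: Faster non-convex distributed learning with compression. ICML, 2021.

[3] R. Szlendak, A. Tyurin, P. Richtárik. Permutation compressors for provably faster distributed nonconvex optimization. ICLR, 2022.

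[4] S. P. Karimireddy et al. Breaking the centralized barrier for cross-device federated learning. NeurIPS, 2021.

[5] T. Murata, T. Suzuki. Bias-variance reduced local SGD for less heterogeneous federated learning. ICML, 2021.

[6] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.

[7] K. Gruntkowska, A. Tyurin, P. Richtárik. Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity. NeurIPS, 2024.

[8] G. Begunov, A. Tyurin. Scalable distributed stochastic optimization via bidirectional compression: Beyond pessimistic limits. arXiv:2605.07795.

[9] A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. NeurIPS, 2023.

[10] A. Maranjyan. First provably optimal asynchronous SGD for homogeneous and heterogeneous data. arXiv:2601.02523.

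[11] A. Tyurin. Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult. arXiv:2609.17483.

[12] A. Tyurin, M. Pozzi, I. Ilin, P. Richtárik. Shadowheart SGD: Distributed asynchronous SGD with optimal time complexity under arbitrary computation and communication heterogeneity. arXiv:2402.04785.

[13] A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.

[14] A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.

[15] D. Alistarh, J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.

[16] M. Ghadiri et al. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.

[17] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

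[18] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML, 2021.

[19] P. Davies et al. New bounds for distributed mean estimation and variance reduction. ICLR, 2021.

[20] P. Mayekar, A. T. Suresh, H. Tyagi. Wyner–Ziv estimators: Efficient distributed mean estimation with side information. AISTATS, 2021.

[21] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC, 2022.

[22] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[23] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[24] Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

[25] W. Ou. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.

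[26] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.

[27] L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

[28] L. Gross. Logarithmic Sobolev inequalities. Amer. J. Math., 1975.

[29] E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT, 2019.

## Appendix A: Proofs for Section 6

### A.1 Proof of Lemma 6.1

Let $t=t^\star(z)$ and let $\lambda$ attain (2). The server sends a reference vector $\mu_0$ to the clients in $S(t)$. Client $i$ averages $\lceil t/h_i\rceil$ draws into $y_i$. It sends

$$k_i=\min\{d,\lceil288t/\tau_i^\uparrow\rceil\}$$

uniformly random coordinates of $y_i-\mu_0$, chosen independently across clients from the shared randomness. Let $\mathcal C_i$ denote this sparsifier, scaled by $d/k_i$. The server forms

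$$\tilde\mu=\mu_0+\sum_i\lambda_i\,\mathcal C_i(y_i-\mu_0).$$

The bias is $\sum_i(\lambda_i-w_i)(\mu_i-\mu)$, whose norm is at most $2\zeta_z\|\lambda-w\|_1$. The variance of $\mathcal C_i(y_i-\mu_0)$ is at most

$$\frac d{k_i}\cdot\frac{4\sigma_z^2h_i}t+\Big(\frac d{k_i}-1\Big)\big(8\zeta_z^2+2\|\mu_0-\mu\|^2\big).$$

If $d\tau_i^\uparrow\le t$, then $k_i=d$. Otherwise $d/k_i\le d\tau_i^\uparrow/t$ and $d/k_i-1\le d\tau_i^\uparrow/(288t)$. Since $\zeta_z\ge\varepsilon$, in both cases the variance is at most $v_i\big(4+\|\mu_0-\mu\|^2/(144\varepsilon^2)\big)$. Hence

$$\mathbb E\|\tilde\mu-\mu\|^2\le4\varepsilon^2+\|\mu_0-\mu\|^2/144.$$

Encode each coordinate in one word, with range $e^{C\Lambda}\varepsilon$ and precision $e^{-C\Lambda}\varepsilon$. By Chebyshev's inequality, overflow has probability at most $1/12$. Without overflow, rounding changes $\tilde\mu$ by at most $\varepsilon$. So, with probability at least $2/3$, the error is at most $5\varepsilon+\|\mu_0-\mu\|/6$. This takes time $O(\Lambda t)$, because $\tau_i^\uparrow\le h_i\le t$ and $d\tau_i^\downarrow\le t$.

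Repeat $O(\Lambda)$ times independently. Among balls centered at an estimate and containing a majority of the estimates, take a smallest one and keep its center. If a majority lie within distance $a$ of $\mu$, this center lies within $3a$. By Hoeffding's inequality, its error after rounding is at most $16\varepsilon+\|\mu_0-\mu\|/2$, except with probability $e^{-C\Lambda}$.

Start from $\mu_0=0$ and use each result as the next reference. After $O(\Lambda)$ iterations, the error is at most $33\varepsilon$. ∎

### A.2 Proof of Lemma 6.2

Let $\eta=\varepsilon/\sqrt d$ and $B=\lceil dz/\varepsilon\rceil$. Create $B$ blocks and give each an owner in $G$. Member $i$ owns at most $\lceil\pi_iB\rceil$ blocks, where $\pi_i\propto1/\tau_i^\uparrow$ and $\sum_{i\in G}\pi_i=1$.

Using shared randomness, place each coordinate $a\in[d]$ in an independent uniform block, and draw an independent shift $\omega_a$ uniformly from $[0,1]$. Let $i(a)$ own the block of $a$. Each member computes

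$$q^i_a=\lfloor y_{i,a}/\eta+\omega_a\rfloor.$$

The common estimate will be $\hat\mu_a=\eta\,q_a^{i(a)}$.

*Agreement.* We have $\Pr(q_a^i\ne q_a^{i'})\le|y_{i,a}-y_{i',a}|/\eta$. Within one block, the number of disagreements between two members is therefore a sum of independent indicators with mean at most

$$\frac{\|y_i-y_{i'}\|_1}{\eta B}\le\frac{2dz}{\varepsilon B}\le2.$$

By a Chernoff bound, all these numbers are at most $s=\lceil C\Lambda\rceil$, except with probability $e^{-4\Lambda}$.

Fix a prime of size $e^{O(\Lambda)}$ exceeding $d$ and twice the largest possible $|q_a^i|$. For each block, its owner $i$ sends the sums $\sum_aq_a^ia^r$ over that block, modulo the prime, for $r=0,\dots,2s-1$. The server forwards them to $G$.

Any $2s$ columns of this Vandermonde system are independent. Hence the sums determine the owner's block among all vectors within Hamming distance $s$ of a member's own. Every member recovers $\hat\mu$.

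Each block costs $O(\Lambda^2)$ bits. Together with $\tau_i^\uparrow,\tau_i^\downarrow\le h_i$, this gives the stated time.

*Accuracy.* The terms $(y_{i(a),a}-\mu_a)^2$ are independent and lie in $[0,z^2]$. Their sum has mean at most $z^2$. It is at most $sz^2$, except with probability $e^{-4\Lambda}$. Thus $\|\hat\mu-\mu\|\le\varepsilon+\sqrt s\,z$. ∎

### A.3 Proof of Theorem 5.1(i)

*Hypotheses of the lemmas.* For $k\le T$, we have $\|x^k\|\le T\varepsilon/L$ and $\|\nabla f(x^k)\|\le\sqrt{2L\Delta}+T\varepsilon$. Uploaded points are rounded to within $\varepsilon/(4L)$. This needs one word per coordinate and changes a job's target by at most $\varepsilon/2$.

The two points of a level-$j$ increment are then within $2^j\varepsilon/L$ of each other. By Assumption 4.3, every sampled increment is within $z_j$ of the true one. With Assumption 4.2, this gives the hypotheses of the relevant lemma. At level $J$, they follow from Assumption 4.2 alone.

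*Timing.* We claim that a level-$j$ job, run alone, takes time $O(\Lambda^3)\,2^j\mathcal T^\star/T$.

For an agreement job, $z_j/\varepsilon=2^jK(\varepsilon)/T$. The claim follows from Lemma 6.2 and the definition of $\mathcal T_{\rm loc}$.

For a server job at scale $z$, we have $K(z)\ge T/2^j$, so $t^\star(z)\le2^j\mathcal T_{\rm agg}/T$. Split the upload among the members in proportion to their rates. Moving $d$ words between $G$ and the server then takes time $O(\Lambda)\mathcal T_{\rm loc}/K(\varepsilon)$. This is within the claim, because $z_j\ge\varepsilon$ implies $2^j\ge T/K(\varepsilon)$.

Since $K(z_{\max})\ge1$, we have $2^J\le2T$ and $J=O(\Lambda)$. After the hardware is shared among levels, a level-$j$ job takes at most $2^jt_{\rm step}$. Every job used in $g^k$, apart from the initial one, was launched at a step at most $k+1-2^j$. It is therefore ready when needed.

*Progress.* The first $\lfloor T\rfloor+1$ steps use $O(T)$ jobs. All succeed with probability at least $2/3$, and then the members hold identical iterates. Each interval $[k_{j+1},k_j]$ consists of at most three level-$j$ increments. The true increments telescope, so

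$$\|g^k-\nabla f(x^k)\|\le(3J+1)\,C\sqrt\Lambda\,\varepsilon\le\bar\varepsilon.$$

If $\|g^k\|>2\bar\varepsilon$, smoothness gives

$$f(x^{k+1})\le f(x^k)-\frac{\varepsilon\bar\varepsilon}{2L}+\frac{\varepsilon^2}{8L}\le f(x^k)-\frac{\varepsilon^2}L.$$

The method thus stops at some $k\le T$, and its rounded output has gradient norm at most $4\bar\varepsilon$. Including the initial job and the final upload, the time is $O(\Lambda^4\mathcal T^\star)$. ∎

## Appendix B: Proof of Lemma 7.1

### B.1 Building blocks

Give each level $\ell=0,\dots,M$ three blocks of $m$ coordinates, called *registers*. For a level-$\ell$ register, let $r=2^\ell$ and let $y$ be its content divided by $r$. The gradient of $r\varphi(y)$ with respect to the content is $\nabla\varphi(y)$. Let $\Phi$ be the sum of $r\|y\|^2/2$ over the registers.

Fix three smooth non-increasing profiles from $[0,\infty)$ to $[0,1]$:

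- $\gamma$ equals $1$ on $[0,1/16]$ and $0$ on $[1/8,\infty)$;
- $\beta$ is constant near $0$, vanishes on $[1/4,\infty)$, and has $\beta'\le-4$ on $[1/16,1/8]$;
- $\chi$ equals $1$ on $[0,4]$ and $0$ on $[5,\infty)$.

For a key $u$ with pull $p$, define

$$\Gamma(y)=\gamma(\|y-u\|),\qquad H(y)=\beta(\|y-u\|),\qquad P(y)=\chi(\|y\|)\big(12+\langle p,y\rangle\big).$$

Under the hypotheses of (b), we have $0\le P\le24$. Moreover, for all $a,a'\ge0$,

$$\Big\|\nabla\big(\tfrac12\|y\|^2-P-a\Gamma-a'H\big)\Big\|\le\frac1{64}\quad\Longrightarrow\quad\|y-u\|<\frac1{16}.\tag{5}$$

Indeed, if $\|y\|>4$, then $\Gamma$ and $H$ vanish, and the radial derivative is at least $4-\|p\|>1$. If $\|y\|\le4$, the gradient is $(1+b)(y-u)+(u-p)$ for some $b\ge0$. Hence $\|y-u\|\le1/64+1/32$.

### B.2 The recursion

A *gadget* is a pair $(D,\Theta)$ of functions on some registers, with an ordered list of keys. It has *depth* $E$ if $-E\le D\le0$. It is *sound* if, for every $a\ge0$,

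$$\|\nabla(\Phi+D-a\Theta)\|\le1/64\ \text{ on its registers}\quad\Longrightarrow\quad\Theta=1.$$

Always $0\le\Theta\le1$. The empty gadget $(0,1)$ is sound. We use two operations, each involving one new register and one new key. Depth and soundness are checked under the hypotheses of (b).

**Append.** Replace $(D,\Theta)$ by $(D-r\Theta P,\ \Gamma)$, with the new key last. The depth grows by $24r$.

To check soundness, note that the gradient in the old registers is that of $\Phi+D-a'\Theta$ with $a'=rP\ge0$. Thus $\Theta=1$. Applying (5) in the new register gives $\Gamma=1$.

**Merge.** Take gadgets $(D_1,\Theta_1)$ and $(D_2,\Theta_2)$ of depth $E$ on the *same* registers. Set

$$D=(1-\Gamma)(D_1-r\Theta_1P)+\Gamma(D_2-E-24r)-rH,\qquad \Theta=\Gamma\Theta_2.$$

List the keys of the first gadget, then the new key, then the keys of the second. The depth is $2E+25r$.

To check soundness, write $D-a\Theta=(1-\Gamma)A_1+\Gamma A_2-rH$, where

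$$A_1=D_1-r\Theta_1P\ \ge\ -E-24r\ \ge\ D_2-a\Theta_2-E-24r=A_2.$$

The gradient in the new register is

$$y-(1-\Gamma)\Theta_1\nabla P-\frac{A_1-A_2}r\nabla\Gamma-\nabla H.$$

Suppose that the full gradient has norm at most $1/64$. There are three cases.

- If $1/16\le\|y-u\|\le1/8$, then $\nabla P=p$ and the first two terms together have norm at most $17/8$. The last two point along $y-u$ and have total norm at least $4$. This is impossible.
- If $\|y-u\|>1/8$, then $\Gamma=0$ nearby. Soundness of the first gadget gives $\Theta_1=1$, and (5) gives a contradiction.
- If $\|y-u\|<1/16$, then $\Gamma=1$ nearby. Soundness of the second gadget gives $\Theta_2=1$, so $\Theta=1$.

A level-$0$ gadget is the empty gadget followed by two appends. A level-$\ell$ gadget merges two level-$(\ell-1)$ gadgets with separate keys and then appends twice, using the three level-$\ell$ registers. Its keys form a level-$\ell$ segment.

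By induction, it has $5\cdot2^\ell-3$ keys and depth $E_\ell=73(\ell+1)2^\ell$. We use these fixed depths in the formulas, for all $u$ and $p$. Let $F=\Phi+D$ for the level-$M$ gadget.

### B.3 Verification

**(a)** By induction, $F$ is affine in $p$. Also, for $j\ge2$, every term containing $p_j$ contains the factor $\Gamma$ of key $j-1$. Keys enter only through $\Gamma$ and $H$, which vanish near any point that does not hit them.

**(b)** Soundness with $a=0$ shows that a point with small gradient hits key $N$. Also $F(0)\le0$ and $F\ge-E_M$.

The functions $\Gamma,H,P$ of a level-$\ell$ register have values $O(1)$, gradients $O(2^{-\ell})$ and Hessians $O(4^{-\ell})$ with respect to $x$, uniformly in $m$. A level-$\ell$ function $D$ equals $(1-\Gamma)D_1+\Gamma D_2$ plus terms with gradient $O(\ell+1)$ and Hessian $O((\ell+1)2^{-\ell})$. So the suprema $G_\ell$ and $L_\ell$ of its gradient and Hessian norms satisfy

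$$G_\ell\le G_{\ell-1}+C(\ell+1),\qquad L_\ell\le L_{\ell-1}+C(G_{\ell-1}+\ell+1)2^{-\ell}.$$

Thus $G_\ell=O((\ell+1)^2)$ and $L_\ell=O(1)$. Finally, $\Phi$ is $1$-smooth.

**(c)** Within one level-$\ell$ gadget, the change has value $O(\alpha2^\ell)$, gradient $O(\alpha)$ and Hessian $O(\alpha2^{-\ell})$. No $\Theta$ depends on the pulls. So at each level $\ell'>\ell$, the change is a convex combination of the children's changes, with weights $1-\Gamma$ and $\Gamma$.

This preserves the bound on the value. It adds $O(\alpha2^{\ell-\ell'})$ to the gradient bound, and then $O(\alpha2^{-\ell'})$ to the Hessian bound. Summing over $\ell'>\ell$ proves (c). ∎

## Appendix C: Proof of Lemma 7.2

For $u\sim\mathcal N(0,I_m/m)$ and any fixed $y$, Anderson's inequality and the chi-square tail bounds give

$$\Pr(\|y-u\|\le1/4)\le\big(\tfrac14e^{15/32}\big)^m\le e^{-0.9m},\qquad \Pr(\|u\|>2)\le e^{-m/2}.\tag{6}$$

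Fix the protocol's randomness and put $\theta=\sqrt m\,u$. Let $\Pi$ be the transcript, with conditional law $p_\theta$ and marginal law $p$. The inputs that produce a given transcript form a product set $\prod_i\mathcal R_i$.

**Step 1: the transcript has little information.** Differentiating the Gaussian density gives

$$\nabla_\theta\log p_\theta(\Pi)=\sum_i\sqrt{s_i}\,\bar Z_i,\qquad \bar Z_i=\mathbb E[Z_i\mid\theta,\Pi].$$

Given $\theta$ and any prefix of $\Pi$, the $Z_i$ remain independent. The conditional law of $Z_i$ therefore changes only when player $i$ speaks. This has two consequences. First, the $\bar Z_i$ are sums of martingale differences at disjoint times, so they are orthogonal. Second, $I(Z_i;\Pi\mid\theta)\le B_i$.

A law with mean $a$ has relative entropy at least $\|a\|^2/2$ with respect to $\mathcal N(0,I_m)$. With Jensen's inequality, this gives $\mathbb E\|\bar Z_i\|^2\le\min\{2B_i,m\}$.

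The Gaussian log-Sobolev inequality [28] states that $\mathrm{Ent}(\varphi)\le\frac12\mathbb E[\|\nabla\varphi\|^2/\varphi]$ for smooth positive $\varphi$. Apply it to each function $\theta\mapsto p_\theta(\pi)$ and sum over $\pi$:

$$I(\theta;\Pi)\le\tfrac12\sum_is_i\,\mathbb E\|\bar Z_i\|^2\le m/200.$$

The negative part of $\log(p_\theta(\Pi)/p(\Pi))$ has mean at most $1$. Hence $p_\theta(\Pi)/p(\Pi)\le e^{m/5}$, except with probability $1/40+5/m$. This event is common to all players.

**Step 2: no list succeeds.** Fix $i$. Let $P_\theta$ be the law of $X_i$ given $\theta$, so that $P_0=\mathcal N(0,I_m)$. Consider a reference experiment that draws $\Pi\sim p$, then draws $X_i$ from $P_0$ conditioned on $\mathcal R_i$, and draws $\theta$ independently. By (6), the list of player $i$ succeeds there with probability at most $Qe^{-0.9m}$.

The density of the true law of $(\theta,\Pi,X_i)$ relative to the reference law is

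$$\frac{p_\theta(\Pi)}{p(\Pi)}\cdot\frac{dP_\theta}{dP_0}(X_i)\cdot\frac{P_0(\mathcal R_i)}{P_\theta(\mathcal R_i)}.$$

The logarithm of the second factor is $\sqrt{s_i}\langle\theta,Z_i\rangle+s_i\|\theta\|^2/2$. It is at most $m/5$ when $\|\theta\|,\|Z_i\|\le2\sqrt m$.

The third factor is the likelihood ratio of the transcript when $X_i$ is replaced by pure noise. It has mean at most $1$, so it exceeds $e^{m/5}$ with probability at most $e^{-m/5}$.

Outside these events the density is at most $e^{0.6m}$. The total success probability is therefore at most

$$\tfrac1{40}+\tfrac5m+n\big(2e^{-m/2}+e^{-m/5}+Qe^{-0.3m}\big)\le\tfrac1{20}.\qquad∎$$

## Appendix D: Proof of Theorem 5.1(ii)

### D.1 The random problem

Put $\kappa=1/64$, $\nu=\kappa^2/2000$ and $A=4/\nu$. Let $M$ be the largest integer with $(M+1)2^M\le T$, and let $m=\lfloor d/(3M+3)\rfloor$. Leftover coordinates are ignored.

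For a scale $z$, let $\ell$ be the least integer with $2^\ell\ge T/K(z)$. The hypotheses give

$$m\ge cd/\Lambda,\qquad 2^{M-\ell}\ge cK(z)/\Lambda\ge2.\tag{7}$$

Taking $\lambda=w$ in (2) shows that $\mathcal T^\star\le e^{O(\Lambda)}\max_ih_i$. An algorithm running for time at most $\mathcal T^\star$ thus makes at most $Q=e^{O(\Lambda)}$ queries, counting its output as one. Call a probability *negligible* if it is at most $e^{O(\Lambda)-cm}$. Since $d\ge C\Lambda^2$, the negligible probabilities below sum to less than $1/100$.

Draw the keys independently from $\mathcal N(0,I_m/m)$. For the $\mathsf a$- and $\mathsf b$-keys of the level-$\ell$ segments, client $i$ with sample $\xi$ has the pull

$$p_j^{i,\xi}=\alpha_iu_j+\eta_{ij}+\xi_j,\qquad \eta_{ij}\sim\mathcal N(0,\phi_i^2I_m/m),\quad \xi_j\sim\mathcal N(0,\psi^2I_m/m).$$

All these vectors are independent. The $\eta_{ij}$ are drawn once, as part of the problem, and the $\xi_j$ are drawn anew for each sample. Every other key has pull $u_j$.

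The parameters $(\alpha,\phi,\psi)$ are chosen separately for the $\mathsf a$-keys and the $\mathsf b$-keys. With $\bar\zeta=A\zeta_z/\varepsilon$ and $\bar\sigma=A\sigma_z/\varepsilon$, they will satisfy

$$\sum_iw_i\alpha_i=1,\qquad 0\le\alpha_i,\phi_i\le\bar\zeta,\qquad \sum_iw_i^2\phi_i^2\le\kappa^2,\qquad \psi\le\bar\sigma.\tag{8}$$

A key is *owned by* $O\subseteq[n]$ if $\alpha_i=1/w(O)$ on $O$, $\alpha_i=0$ elsewhere, and there is no noise. This satisfies (8) whenever $w(O)\ge1/\bar\zeta$.

Let $g=\varepsilon/(7AC_0)$ and define

$$f_i(x,\xi)=\frac{g\varepsilon}L\,F\Big(\frac{Lx}\varepsilon;\,u,\,p^{i,\xi}\Big).$$

In the actual oracle, replace $\xi_j$ by zero if $\|\xi_j\|>2\psi$. This keeps its mean zero. It affects the run with negligible probability, so we ignore it when analyzing the run.

Except with negligible probability, $\|u_j\|\le2$, $\|\eta_{ij}\|\le2\phi_i$ and $\|\sum_iw_i\eta_{ij}\|\le1/32$ for all $i,j$. On this event the assumptions hold:

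- Since $F$ is affine in $p$, the pulls of $f$ are within $1/32$ of the keys. Lemma 7.1(b) gives Assumption 4.1.
- The pulls of $f_i$ differ from those of $f$ by at most $5\bar\zeta$. A sample changes them by at most $2\bar\sigma$. Lemma 7.1(c) gives Assumption 4.2.
- The total difference is at most $7Az/\varepsilon$. By Lemma 7.1(c), the Lipschitz constant in Assumption 4.3 is at most $Lz2^{-\ell}/\varepsilon\le\delta$.

Moreover, every point with $\|\nabla f\|\le g/64$ hits key $N$.

### D.2 Reduction to one stage

Let $\mathcal F_j$ contain the algorithm's randomness, the first $j$ keys, and their pulls for all clients and samples. We repeatedly use the following consequence of (6).

**Guessing bound.** An $\mathcal F_{j-1}$-measurable set of at most $2^{m/2}Q$ points contains a point hitting a key of index at least $j$ only with negligible probability.

Define an *ideal run* with a counter that starts at $0$. Process queries by starting time, breaking ties by client index. If a query hits the key just after the counter, increase the counter by one. Then compute its answer by Lemma 7.1(a), ignoring hits on keys beyond the counter.

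The ideal and actual runs agree unless a query hits some key $j$ while the counter is at most $j-2$. Queries made during that period are $\mathcal F_{j-1}$-measurable, so this has negligible probability. The same argument applies to the output. It therefore suffices to bound the time at which the ideal counter reaches $N-1$.

A *stage* is an interval $[j,j']$ of key indices with $j'<N$. It starts when the counter reaches $j-1$, at an $\mathcal F_{j-1}$-measurable time $t_0$, and ends when the counter reaches $j'$. For a parameter $t>0$, let

$$W=\nu tm/d<t.$$

The stage's *window* is $[t_0,t_0+W]$. The stage is *quick* if it ends in its window.

Suppose that there are at least $2^{M-\ell-1}$ disjoint stages, each quick with probability at most $1/10$. By Markov's inequality, fewer than half are quick with probability at least $4/5$. An algorithm with running time at most $2^{M-\ell-2}W$ then succeeds with probability at most $1/5+1/100$. Averaging over the admissible problems and using (7), we obtain

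$$\mathrm{Time}(g/64)\ge c\Lambda^{-2}K(z)\,t.\tag{9}$$

We need one more observation.

**Isolation.** Let $\mathcal U$ be a set of nodes, possibly including the server, whose clients all have $p_j=0$. Suppose that at most $m/2$ bits are sent to $\mathcal U$ from outside and delivered within the window. Then, except with negligible probability, no client in $\mathcal U$ hits a key of index at least $j$ during the window.

Indeed, up to the first such hit, the queries of $\mathcal U$ are determined by $\mathcal F_{j-1}$ and those bits. The guessing bound applies. Note that a link with $d\tau>t$ carries at most $\nu m$ bits within a window.

### D.3 The aggregation term

Fix $z$ and $t<t^\star(z)$, so that $R(z,t)>\varepsilon^2$. Write $S=S(t)$ and $q=\varepsilon/(4\zeta_z)\le1/4$. Each stage consists of the $\mathsf a$-key $j$ and the $\mathsf b$-key $j+1$ of one level-$\ell$ segment.

**Case 1: $w(S^c)\ge q$.** Add clients from $S^c$ one at a time to obtain a set $O$ with $q\le w(O)\le3/4$. Let $O^c$ own the $\mathsf a$-keys, and let $O$ own the $\mathsf b$-keys.

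A client in $O$ with $h_i>t$ cannot both start and finish a query in the window. Every other client in $O$ has $d\tau_i^\downarrow>t$, so by isolation it does not hit key $j$. Except with negligible probability, no answer delivered in the window depends on $u_{j+1}$ before that key is hit. By the guessing bound, the stage is quick with negligible probability.

**Preparation for the other cases.** Now suppose that $w(S^c)<q$. Set $v_i=\infty$ outside $S$. For $\vartheta>0$, let

$$\lambda_i'=\min\{w_i,\vartheta/v_i\},$$

where $\vartheta/0=\infty$. The clients with $v_i=0$ have weight less than $1-q$; otherwise, restricting $w$ to them and normalizing would give $R\le\varepsilon^2/4$. By continuity, some $\vartheta$ has $\sum_i\lambda_i'=1-q$.

The probability vector $\lambda=\lambda'/(1-q)$ satisfies $\|\lambda-w\|_1\le2q$. Since $R>\varepsilon^2$,

$$V:=\sum_{i\in S}(\lambda_i')^2v_i>\tfrac34(1-q)^2\varepsilon^2>\varepsilon^2/3.$$

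Define

$$\alpha_i=\frac{\min\{w_iv_i,\vartheta\}}Y,\qquad Y=\sum_iw_i\min\{w_iv_i,\vartheta\}.$$

We have $Y\ge V$ because $w_i\ge\lambda_i'$. We also have $Y\ge\vartheta\sum_i(w_i-\lambda_i')=\vartheta q$, because the minimum equals $\vartheta$ whenever $\lambda_i'<w_i$. Hence

$$\sum_iw_i\alpha_i=1,\qquad \alpha_i\le\frac1q=\nu\bar\zeta,\qquad \sum_{i\in S,\ v_i>0}\frac{\alpha_i^2}{v_i}=\frac V{Y^2}\le\frac3{\varepsilon^2}.\tag{10}$$

Also $\alpha_i=0$ when $v_i=0$. Let $S'=\{i\in S:d\tau_i^\uparrow>t\}$ be the participating clients with slow uplinks.

**Case 2: some $i\in S'$ has $w_i\alpha_i>\nu$.** Then $w_i\ge1/\bar\zeta$. Let client $i$ own the $\mathsf a$-keys, and let the others own the $\mathsf b$-keys.

Apply isolation to the set of all nodes except $i$. Except with negligible probability, none of its clients hits key $j$ during the window. As in Case 1, the stage is quick with negligible probability.

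**Case 3: $w_i\alpha_i\le\nu$ for all $i\in S'$.** Let $S$ own the $\mathsf a$-keys. For the $\mathsf b$-keys, use the $\alpha_i$ from (10), take $\psi=\bar\sigma$, and set

$$\phi_i^2=\min\{\bar\zeta^2,\ \kappa^2\alpha_i/w_i\}\quad(i\in S'),\qquad \phi_i=0\quad(i\notin S').$$

These choices satisfy (8). As in Case 1, clients outside $S$ receive no pull of key $j+1$ during the window, except with negligible probability.

Consider the modified run that withholds this pull from them and ignores all hits on keys beyond $j$. Outside that negligible event, it agrees with the ideal run in the window until key $j+1$ is hit.

Condition on $\mathcal F_j$. A client $i\in S$ sees the pull of key $j+1$ for at most $b_i=\lfloor t/h_i\rfloor$ samples. In order of first use, their sample noises are independent Gaussians. The deviations of these $b_i$ pulls from their mean are independent of the mean and of the key, so we condition on the deviations too.

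After rescaling, the mean is an observation $X_i$ as in Lemma 7.2, with

$$s_i=\frac{\alpha_i^2}{\phi_i^2+\bar\sigma^2/b_i}.$$

Set $s_i=0$ if $\alpha_i=0$ or $i\notin S$. Broadcast all uplink bits of the window. They determine the downlink bits, so client $i$'s queries are functions of $X_i$ and the transcript. Client $i$ sends $B_i\le\nu mt/(d\tau_i^\uparrow)$ bits.

For $i\in S\setminus S'$ with $v_i>0$, we have $s_i\le\varepsilon^2\alpha_i^2/(A^2v_i)$. By (10), these values sum to at most $3/A^2$. For $i\in S'$,

$$s_i\le\frac{\alpha_i^2}{\bar\zeta^2+\bar\sigma^2h_i/t}+\frac{w_i\alpha_i}{\kappa^2}\le\nu^2+\frac\nu{\kappa^2}<10^{-3}.$$

Using the first of these inequalities and (10),

$$\frac1m\sum_is_i\min\{2B_i,m\}\le\frac3{A^2}+2\nu\Big(\frac3{A^2}+\frac1{\kappa^2}\Big)<\frac1{100}.$$

Lemma 7.2 applies. The stage is quick with probability at most $1/20$ plus a negligible term.

Thus (9) holds in every case. Letting $t\uparrow t^\star(z)$ and taking the supremum over $z$ gives

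$$\mathrm{Time}(g/64)\ge c\Lambda^{-2}\mathcal T_{\rm agg}.\tag{11}$$

### D.4 The local training term

Take $z=\varepsilon$ and $t=\mathcal T_{\rm loc}/(2K(\varepsilon))$. Partition the clients into

$$\mathsf D=\{i:d\tau_i^\downarrow>t\},\qquad G=\{i\notin\mathsf D:h_i\le tK(\varepsilon)/T\},\qquad \mathsf H=[n]\setminus(\mathsf D\cup G).$$

The computation and downlink costs of $G$ in (3) are at most $\mathcal T_{\rm loc}/2$. If $G$ is nonempty, its uplink cost must therefore be at least $\mathcal T_{\rm loc}$. So, whether or not $G$ is empty,

$$\sum_{i\in G}\frac t{d\tau_i^\uparrow}\le\frac12.\tag{12}$$

**If $w(\mathsf D)>1/2$ or $w(G)>1/2$,** we claim that $R(4\varepsilon,t)>\varepsilon^2$. Here $\zeta_{4\varepsilon}=4\varepsilon$. The bias term alone suffices if $w(\mathsf D)>1/2$, or if $w(G)>1/2$ and $\lambda(G)\le1/4$. If $\lambda(G)>1/4$, then (12) and the Cauchy–Schwarz inequality bound the variance term below by $32\varepsilon^2\lambda(G)^2>\varepsilon^2$.

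Hence $\mathcal T_{\rm agg}\ge K(4\varepsilon)t\ge\mathcal T_{\rm loc}/8$, and (11) suffices.

**Otherwise,** let $\mathsf D^c$ own the $\mathsf b$-keys and let $G^c$ own the $\mathsf a$-keys. A stage now runs from the $\mathsf b$-key $j$ of one level-$\ell$ segment to the $\mathsf a$-key $j'$ of the next. There are $2^{M-\ell}-1$ disjoint stages, and $j'-j\ge5\cdot2^\ell-4\ge2^\ell$.

By isolation, we may assume that no client in $\mathsf D$ hits a key of index at least $j$ during the window. By (12), the group $G$ uploads at most $\nu m$ bits in the window. Every client in $\mathsf H$ has $h_i>t':=t/2^\ell$.

We prove the following for $r=1,\dots,2^\ell$, up to negligible probability:

> No query that a client outside $G$ starts in the window before time $t_0+rt'$ hits a key of index at least $j+r-1$.

Answers delivered to $\mathsf H$ before time $t_0+rt'$ belong to queries started before $t_0+(r-1)t'$. They involve only keys and pulls of index at most $j+r-2$. For $r=1$ this follows from the definition of $t_0$, and for $r>1$ from the induction hypothesis. Answers delivered to $\mathsf D$ involve only indices below $j$ and the zero pull $p_j$.

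The queries in question are therefore determined by $\mathcal F_{j+r-2}$ and the bits uploaded by $G$. The guessing bound completes the induction.

Take $r=2^\ell$. Since $W<t$, no client outside $G$ hits key $j'-1$ during the window. Clients in $G$ have $p_{j'}=0$. Thus no answer in the window depends on $u_{j'}$ before that key is hit, and the stage is quick with negligible probability.

Now (9) gives $\mathrm{Time}(g/64)\ge c\Lambda^{-2}\mathcal T_{\rm loc}$. Together with (11) and $g/64=c\varepsilon$, this proves Theorem 5.1(ii). ∎
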